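# The data capacity of soft-reset high-order tuners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-order tuner with concurrent learning is stable for any full-rank set of recorded data, however large. We ask how much data it can hold once the soft resets of Le and Teel are switched on. These resets were stated to preserve stability. We show that, for every positive reset gain, enough data can make the tuner diverge under a constant regressor. We then find the exact limit. Suppose that there are $n\ge2$ parameters and $N\ge n$ fixed samples, and that the gains obey the usual condition $\kappa:=\gamma/(\beta\mu)\le 1/2$. The tuner is uniformly globally asymptotically stable for all full-rank data, all bounded regressors and all reset gains if and only if $N\le q_\star(\kappa)/\kappa$, where $q_\star$ solves an elementary equation. At $\kappa=1/2$ the capacity is four samples. A change in the reset trigger removes the limit.

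## I. Introduction

High-order tuners estimate the parameters of a linear model by passing a gradient update through a filter [1], [2]. Concurrent learning adds the gradients of recorded samples to the update, so that convergence follows from a rank condition on the data instead of persistent excitation [3]. Le and Teel [4] combined the two techniques and proved uniform global asymptotic stability (UGAS) under the gain condition $\beta\ge2\gamma/\mu$. Their condition does not involve the number of samples.

Resets are a further means of improving transients. For concurrent learning with momentum, sufficient conditions for stability are known when the resets are driven by a timer [5], [6]. Soft resets replace jumps by fast flows [7], [8]. The soft reset proposed in [4, Sec. V] raises the filter gain whenever the estimate is moving uphill for the current measurement. It is asserted there, with a sketch of proof, that UGAS continues to hold under the same conditions. To our knowledge, the effect of the amount of data on this reset has not been examined.

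In this work, we show that the soft-reset tuner has a finite data capacity, and we compute it. Section III gives divergent solutions, which disprove the assertion of [4, Sec. V]. The theorems of [4] on tuners without resets are unaffected. Section IV contains the main result: for $N\ge n\ge2$ and $\beta\ge2\gamma/\mu$, a tuner with $N$ samples is UGAS for all full-rank data, bounded regressors and reset gains exactly when

$$N\le \frac{\beta\mu}{\gamma}\,q_\star\!\left(\frac{\gamma}{\beta\mu}\right).$$

The proof reduces stability to an integral inequality over one reset cycle, solves that inequality in closed form, and shows that a poorly excited parameter direction makes the reduction exact. Section V gives a trigger that is safe for any amount of data. Section VI evaluates the capacity.

## II. Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. The set-valued sign is $\mathrm{SGN}(s)=\{s/|s|\}$ for $s\ne0$ and $\mathrm{SGN}(0)=[-1,1]$. Solutions of differential inclusions are locally absolutely continuous.

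An equilibrium is uniformly globally exponentially stable (UGES) if there are $C,\alpha>0$ such that, along every solution, the distance to it at time $t$ is at most $Ce^{-\alpha(t-t_0)}$ times the distance at time $t_0$. UGAS is defined as in [4]. We use only that UGES implies UGAS and that an unbounded solution excludes UGAS.

For a convex function $V$, $V'(\chi;f)$ is the one-sided derivative at $\chi$ in the direction $f$. It is sublinear in $f$.

## III. Instability of soft-reset tuners via recorded data

Let $\theta^*\in\mathbb R^n$ be unknown. The regressor $\phi(t)$ and the output $\phi^T(t)\theta^*$ are measured, and samples $(\phi_k,\phi_k^T\theta^*)$, $k=1,\dots,N$, were recorded before the initial time. For positive gains $\beta,\gamma,\mu,\beta_r$, put

$$\mathcal N_t:=1+\mu|\phi(t)|^2,\qquad P_\mu:=\sum_{k=1}^N\frac{\phi_k\phi_k^T}{1+\mu|\phi_k|^2}.$$

The soft-reset tuner [4, Eq. (22)] is

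$$
\begin{aligned}
\dot\theta&\in\big[\beta+\beta_r(\mathrm{SGN}(\varphi)+1)\big](\vartheta-\theta),\\
\dot\vartheta&=-\gamma\big(\phi\phi^T/\mathcal N_t+P_\mu\big)(\theta-\theta^*),\\
\varphi&:=\langle\vartheta-\theta,\ \phi\phi^T(\theta-\theta^*)\rangle .
\end{aligned}\tag{1}
$$

The following assumption is in force throughout.

**Assumption 1.** *The regressor is piecewise continuous and bounded, the vectors $\phi_k$ span $\mathbb R^n$, and $\beta\ge2\gamma/\mu$.*

The other soft-reset tuner of [4], Eq. (21) there, is (1) with its right-hand side multiplied by $\mathcal N_t$. Since $\mathcal N_t\ge1$ is bounded, a change of time carries all of our results over to it.

Define

$$\kappa:=\frac{\gamma}{\beta\mu}\le\frac12,\qquad \rho:=1+\frac{2\beta_r}{\beta},\qquad Q:=\frac\gamma\beta P_\mu,\qquad A(t):=\frac{\kappa\mu\,\phi\phi^T}{\mathcal N_t}.$$

Then $Q>0$, $\operatorname{tr}Q<N\kappa$, and $\sup_t\|A(t)\|<\kappa$. Let $x:=\theta-\theta^*$, $y:=\vartheta-\theta^*$, $p:=y-x$. In the time scale $\beta t$, (1) becomes

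$$\dot x=bp,\qquad \dot y=-Qx-u,\qquad u=A(t)x,\tag{2}$$

where $b\in[1,\rho]$, with $b=1$ if $\langle p,u\rangle<0$ and $b=\rho$ if $\langle p,u\rangle>0$.

For $m>1/4$, let

$$T_{\rm off}(m):=\frac{\arccos\big(-1/(2\sqrt m)\big)}{\sqrt{m-1/4}},\qquad T_{\rm on}(m):=\frac{\arccos\big(1/(2\sqrt m)\big)}{\sqrt{m-1/4}}.$$

The function $T_{\rm off}$ decreases from $\infty$ to $0$, so $\ln m=T_{\rm off}(m)$ has a unique root $q_0\approx3.045$.

**Theorem 1.** *Let $q$ be an eigenvalue of $Q$ and let $m\in(q,q+\kappa)$. There is a constant regressor for which (1) has an exponentially growing solution in each of the following cases.*

*(a) $m>\rho/4$ and $T_{\rm off}(m)+T_{\rm on}(m/\rho)<\ln\rho$. For any fixed $\beta_r>0$, this holds when $q$ is large enough.*

*(b) $m>q_0$ and $\beta_r$ is large enough.*

*Proof.* Take $\phi$ along an eigenvector for $q$, with $\|A\|=m-q$. Along this eigenvector, (2) reads $\dot x=bp$, $\dot y=-mx$, and the trigger has the sign of $xp$.

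Start from $x=y=1$. Then $b=1$ and $\ddot x+\dot x+mx=0$ until $x$ vanishes. This occurs at time $T_{\rm off}(m)$, with

$$y=y_1:=-\sqrt m\,e^{-T_{\rm off}(m)/2}.$$

Next, $b=\rho$ until $p$ vanishes. In the time scale $\rho t$, this phase solves $x''+x'+(m/\rho)x=0$ with $x(0)=0$ and $x'(0)=y_1$. It ends at the first extremum of $x$, in a state $x=y=-\Gamma$. By homogeneity the motion repeats, with a factor $-\Gamma$ each time.

If $m>\rho/4$, the extremum is $y_1\sqrt{\rho/m}\,e^{-T_{\rm on}(m/\rho)/2}$. Thus

$$\Gamma^2=\rho\,e^{-T_{\rm off}(m)-T_{\rm on}(m/\rho)},$$

which tends to $\rho>1$ as $m\to\infty$. This proves (a).

If $\rho>4m$, then $x=y_1(e^{-\lambda_1t}-e^{-\lambda_2t})/(\lambda_2-\lambda_1)$, where $\lambda_1\to0$ and $\lambda_2\to1$ as $\rho\to\infty$. Hence $\Gamma\to|y_1|$, which exceeds $1$ when $m>q_0$. This proves (b). ∎

The two vector fields in this proof are collinear exactly where $xp=0$. These are the lines on which the classical worst-case law for a planar switched system switches [9], and the trigger in (1) selects the same lines.

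## IV. Exact data capacity

With two or more parameters, a time-varying regressor can do more harm than in Theorem 1. We now find exactly how much.

### A. The threshold

For $q\ge1-\kappa$, define

$$g:=\frac{1-\kappa}2,\quad R:=\sqrt{q(q+\kappa)},\quad \sigma:=\sqrt{\frac{R-q+g}2},\quad \nu:=\sqrt{\frac{R+q-g}2},$$

$$a:=\frac\sigma\nu,\qquad c_1:=\sigma+\frac g{2\sigma},\qquad c_2:=\nu-\frac g{2\nu}>0,$$

and

$$
\begin{aligned}
F(q,\tau)&:=\cosh a\tau+c_1\sinh a\tau+\cos\tau-c_2\sin\tau,\\
\bar F(q,\tau)&:=\cosh a\tau+c_1\sinh a\tau-\cos\tau+c_2\sin\tau .
\end{aligned}
$$

**Lemma 1.** *There is a unique $q_\star=q_\star(\kappa)>1-\kappa$ such that*

$$\min_{0\le\tau\le\pi}F(q_\star,\tau)=0.\tag{3}$$

*If $1-\kappa\le q<q_\star$, then $F$ and $\bar F$ are positive for all $\tau>0$. If $q>q_\star$, then $F(q,\tau)<0$ for some $\tau\in(0,\pi)$.*

*Proof.* Let $j:=(R-q)/(R+q)$. Then $j<a^2$, and $j<1/2$ because $\kappa\le q$. Differentiation in $q$ gives $(\sigma^2)'=j^2(\nu^2)'$ and $(\nu^2)'>0$. Therefore

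$$(\ln\sigma^2)'=(j^2/a^2)(\ln\nu^2)'<(\ln\nu)'.$$

So $\sigma^2/\nu$ decreases with $q$, and hence so do $a$ and $ac_1=(\sigma^2+g/2)/\nu$. Also, $c_2$ increases to $\infty$. Since $\sinh(a\tau)/a$ increases with $a$, $F(q,\tau)$ is strictly decreasing in $q$ for $\tau\in(0,\pi]$. Moreover, $F(q,\pi/2)\to-\infty$, while $F(q,0)$ and $F(q,\pi)$ are positive.

At $q=1-\kappa$ we have $c_2^2<\nu^2\le3/4$ and $ac_1\ge g/\nu>0.28$. For $\tau\le\pi/2$, $F\ge1+\cos\tau-c_2\sin\tau>0$. For $\tau\ge\pi/2$, $F\ge1+0.14\pi-\sqrt7/2>0$. This proves all claims about $F$ on $[0,\pi]$.

Clearly $\bar F>0$ on $(0,\pi]$. Finally, $c_2\sin\tau-\cos\tau$ attains its amplitude $\sqrt{1+c_2^2}$ in $(0,\pi)$, and the hyperbolic terms increase with $\tau$. Thus, for $q<q_\star$, both functions remain positive beyond $\pi$. ∎

### B. Stability analysis

Consider one scalar mode without resets, with a free input $u\in L^2$:

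$$\dot x=p=y-x,\qquad\dot y=-qx-u,\qquad s:=u(\kappa x-u).\tag{4}$$

**Lemma 2.** *If $0<q<q_\star$, every solution of (4) with $x(0)=y(0)$ satisfies*

$$y(T)^2+\frac2\kappa\int_0^Ts\,dt\le y(0)^2\qquad\forall T\ge0.\tag{5}$$

*Proof.* For $q\le1-\kappa$, (5) follows from the identity

$$\frac d{dt}(y^2+p^2)+\frac2\kappa s=-2q(x+p)^2-\frac2\kappa(u+\kappa p)^2-2(1-q-\kappa)p^2 .$$

Now let $q\ge1-\kappa$ and fix $T>0$. Write $u=\frac\kappa2(x-w)$, so that $\frac2\kappa s=\frac\kappa2(x^2-w^2)$ and

$$\ddot x+\dot x+(q+\tfrac\kappa2)x=\tfrac\kappa2w,\qquad x(0)=\xi,\quad\dot x(0)=0 .$$

Give $\mathbb R\times L^2(0,T)$ the squared norm $\xi^2+\frac\kappa2\int w^2$, and define

$$G(\xi,w):=\big(y(T),\ x(T-\cdot)\big).$$

Then (5) states that $\|G\|\le1$. The operator $G$ is compact and norm-continuous in $q$.

As with Hankel operators, the time reversal makes $G$ self-adjoint. Indeed, for two solutions, the derivative of

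$$\dot x_1(t)x_2(T-t)+x_1(t)\dot x_2(T-t)+x_1(t)x_2(T-t)$$

is $\frac\kappa2[w_1(t)x_2(T-t)-x_1(t)w_2(T-t)]$. Its values at $0$ and $T$ are $\xi_1y_2(T)$ and $y_1(T)\xi_2$. Integrating gives the symmetry of $G$.

We know that $\|G\|\le1$ at $q=1-\kappa$. By continuity, it suffices to show that neither $-1$ nor $1$ is an eigenvalue for $q\in[1-\kappa,q_\star)$.

Put $h:=T/2$ and $r:=t-h$, and split $x=e+o$ into even and odd functions of $r$. An eigenvector for $-1$ has $w=-x(T-\cdot)$ and $y(T)=-\xi$. Equivalently, $u=\kappa e$ and

$$e''+o'+(q+\kappa)e=0,\qquad o''+e'+qo=0,\tag{6}$$

$$e'(h)=o'(h)=-e(h).\tag{7}$$

Let $\omega:=2\sigma\nu=\sqrt{q-g^2}$, $\zeta:=g+i\omega$ and $z:=\sigma+i\nu$. Then $\zeta^2-2g\zeta+q=0$ and $z^2=\zeta-q$. The solutions of (6) with the required parity form a two-dimensional real space, and they are

$$e=\operatorname{Im}(c\,\zeta\cosh zr),\qquad o=-\operatorname{Im}(c\,z\sinh zr),\qquad c\in\mathbb C.\tag{8}$$

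Since $e+o'=q\operatorname{Im}(c\cosh zr)$, the condition $o'(h)=-e(h)$ makes $c$ a real multiple of $1/\cosh zh$. For $c\ne0$, the remaining condition in (7) becomes $D(h)=0$, where

$$D(h):=\operatorname{Im}\big[\zeta(1+z\tanh zh)\big]=\frac{\omega\,F(q,\nu T)}{\cosh\sigma T+\cos\nu T}.\tag{9}$$

The last equality uses $\zeta z=\omega(-c_2+ic_1)$ and

$$\tanh zh=\frac{\sinh\sigma T+i\sin\nu T}{\cosh\sigma T+\cos\nu T}.$$

For the eigenvalue $1$, the roles of $e$ and $o$ in (6) and (7) are exchanged, as are $\cosh$ and $\sinh$ in (8). The condition is then

$$0=\operatorname{Im}\big[\zeta(1+z\coth zh)\big]=\frac{\omega\,\bar F(q,\nu T)}{\cosh\sigma T-\cos\nu T}.$$

Lemma 1 excludes both cases. ∎

**Theorem 2.** *If $\lambda_{\max}(Q)\le q_\star(\kappa)$, then $(\theta^*,\theta^*)$ is UGES for (1), with constants independent of $\beta_r$. The same holds for any other trigger $\varphi$.*

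*Proof.* For $q\in(0,q_\star)$ and $\chi=(x,y)\in\mathbb R^2$, define

$$V_q(\chi):=\sup_{T\ge0}\ \sup_{u\in L^2}\Big[y(T)^2+\frac2\kappa\int_0^Ts\,dt\Big],$$

where the solution of (4) starts at $\chi$. Taking $T=0$ gives $V_q\ge y^2$, and (5) gives $V_q(y,y)=y^2$.

System (4) is controllable, so $\chi$ can be reached from the origin in unit time with an input of norm $O(|\chi|)$. Prepending this motion and applying (5) shows that $V_q(\chi)\le C|\chi|^2$.

For fixed $T$, the inner supremum is a finite partial maximization of a quadratic form, and so is a quadratic form in $\chi$. It is nonnegative, as $u=0$ shows. Hence $V_q$ is convex, and therefore locally Lipschitz.

Prepending a short motion with constant input $u$ gives

$$V_q'\big(\chi;(p,-qx-u)\big)\le-\tfrac2\kappa u(\kappa x-u).$$

Convexity gives $V_q'(\chi;(p,0))\le V_q(y,y)-V_q(x,y)\le0$. By sublinearity,

$$V_q'\big(\chi;(bp,-qx-u)\big)\le-\tfrac2\kappa u(\kappa x-u)\qquad\forall b\ge1,\ u\in\mathbb R.\tag{10}$$

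Return to (2). Choose $\epsilon>0$ smaller than both $\lambda_{\min}(Q)$ and $\kappa-\sup_t\|A(t)\|$, and write $Q+A=(Q-\epsilon I)+\hat A$ with $\hat A:=A+\epsilon I$. The eigenvalues $q_l$ of $Q-\epsilon I$ lie in $(0,q_\star)$, and those of $\hat A$ lie in a compact subinterval of $(0,\kappa)$.

In an orthonormal eigenbasis of $Q$, let $V:=\sum_lV_{q_l}(x_l,y_l)$. Summing (10) with the input $\hat Ax$ gives, almost everywhere,

$$\dot V\le-\tfrac2\kappa\,x^T\hat A(\kappa I-\hat A)x\le-\alpha|x|^2$$

for some $\alpha>0$. With $K:=\|Q\|+\kappa$, we also have $\frac d{dt}|p|^2\le-|p|^2+K^2|x|^2$. The function $W:=V+\frac{\alpha}{2K^2}|p|^2$ is bounded above and below by positive multiples of $|y|^2+|p|^2$, and

$$\dot W\le-\frac\alpha2|x|^2-\frac\alpha{2K^2}|p|^2 .$$

Only $b\ge1$ was used, so the theorem follows. ∎

The function $V_q$ is an available storage in the sense of [10], and the use of convexity to pass from jumps to soft resets comes from [7], [8]. Inequality (5) is an $L^2$-gain condition. For switched systems, such gains have been computed completely in the first-order case [11]. Here the time-reversal symmetry provides a closed form in a second-order case.

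### C. Sharpness of the threshold

Theorem 2 replaced the regressor by an integral constraint and ignored the trigger. We show that neither step loses anything in the worst case. First, we need a violation of (5) whose signs agree with the trigger.

**Lemma 3.** *If $q>q_\star$, there are $T>0$ and an analytic solution of (4) such that*

- *$x(0)=y(0)=1$, $y(T)=-1$ and $\dot y(T)<0$;*
- *$u>0$ on $[0,T]$ and $p<0$ on $(0,T]$;*
- *$s(0)>0$ and $\int_0^Ts\,dt>0$.*

*Proof.* By continuity, choose $\kappa'<\kappa$ such that $q>1-\kappa'$ and $F(q,\cdot)$, computed with $\kappa'$, is negative somewhere in $(0,\pi)$. We use (6)–(9) with $\kappa'$ in place of $\kappa$.

Let $h$ be the first positive zero of $D$. Then $\nu h<\pi/2$ and $D'(h)\le0$. Take $c=1/\cosh zh$ in (8), and set $x=e+o$, $u=\kappa'e$ and $T=2h$. This solution starts at rest and has $y(T)=-x|_{t=0}$. Also, $e(h)=\omega$ and $e'(h)=-\omega$.

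*Sign of $u$.* For $0<r\le h$, the numbers $\zeta$, $z$, $\cosh zr$, $\sinh zr$ and $\tanh zr$ have arguments in $(0,\pi/2)$. Since $\operatorname{Im}(\zeta z\tanh zh)=e'(h)<0$,

$$\arg\zeta+\arg z+\arg\sinh zh-\arg\cosh zh>\pi .$$

Hence $\arg\zeta>\arg\cosh zh$. It follows that $\zeta\cosh zr/\cosh zh$ has argument in $(0,\pi)$ for $0\le r\le h$, so $e>0$ on $[-h,h]$.

Furthermore, $o(h)=-\operatorname{Im}(z\tanh zh)<0$. Thus $x|_{t=0}=e(h)-o(h)>e(h)$, which gives $s(0)>0$. By parity,

$$\int_0^T s\,dt=\kappa'(\kappa-\kappa')\int_{-h}^h e^2\,dr>0.$$

*Sign of $p$.* Equations (6) conserve

$$H:=(e')^2-(o')^2+(q+\kappa')e^2-qo^2 .$$

Evaluate $H$ at $r=0$, using $2(\operatorname{Im}w)^2=|w|^2-\operatorname{Re}w^2$ and the identities

$$(q+\kappa')|\zeta|^2=|z|^4,\qquad(q+\kappa')\zeta^2-z^4=-2i\omega\zeta z^2.$$

The result is

$$H=-\omega\operatorname{Im}(c^2\zeta z^2)=-\omega D'(h)\ge0 .$$

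Wherever $(e')^2=(o')^2$, we therefore have $qo^2\le(q+\kappa')e^2$, and so

$$\dot y=-(q+\kappa')e-qo<0 .$$

This applies at $r=h$, by (7). It also applies at every zero of $p=e'+o'$, where $\dot p=\dot y$. Thus $p$ can cross zero only downward. Since it starts at zero, $p<0$ on $(0,T]$. Dividing the solution by $x|_{t=0}$ completes the proof. ∎

The input in Lemma 3 need not come from a scalar regressor, because $s$ may be negative at some times. In the next proof, a large error in a poorly excited direction stores the surplus of $s$ and returns it when needed.

**Theorem 3.** *Let $n\ge2$ and $q>q_\star(\kappa)$. For each sufficiently large $\beta_r$, there is $\eta_0>0$ with the following property. If $Q$ has the eigenvalue $q$ and another eigenvalue $\eta\le\eta_0$, then (1) has an exponentially growing solution for some bounded, piecewise continuous, periodic regressor. Along this solution, $\varphi$ vanishes only at isolated times.*

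*Proof.* We work in the plane of the two eigenvectors and set the other coordinates to zero. Variables without subscripts refer to the first coordinate.

*Step 1: the first coordinate.* Extend the solution of Lemma 3 slightly beyond $T$. Choose $T_-<T<T_+$ so close to $T$ that $u>0$ and $p<0$ on $(0,T_+]$, that $y(T_+)<-1<y(T_-)$, and that

$$y(t_1)\le-\tfrac34,\qquad\int_0^{t_1}s\,dt>0\qquad\forall t_1\in[T_-,T_+].$$

As $\delta\to0$, the set $\{t\in[0,T_+]:|p|\le\delta\}$ shrinks to $\{0\}$. We can therefore fix $\delta\in(0,1/8]$ and $\alpha\in(0,\kappa^2/16]$ such that $s\ge\alpha$ on this set and

$$\int_{[0,t_1]\cap\{|p|>\delta\}}(s-\alpha)\,dt\ge2\alpha\qquad\forall t_1\in[T_-,T_+].$$

Follow this solution, with $b=1$, until a time $t_1\in[T_-,T_+]$. Then switch to $b=\rho$ and $u=-\kappa/4$. The following estimates, as $\rho\to\infty$, are uniform in $t_1$.

Since $x$ moves toward $y$, the state and $\dot y$ are bounded on $[t_1,t_1+1]$ independently of $\rho$. From $\dot p=-\rho p+\dot y$, we get $x=y(t_1)+o(1)$ on $[t_1+\rho^{-1/2},\,t_1+2\rho^{-1/2}]$. Thus $\dot y\ge q/2$ on this interval, and at its right endpoint

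$$p\ge\frac q{2\rho}\big(1-e^{-\sqrt\rho}\big)-O\big(e^{-\sqrt\rho}\big)>0 .$$

So $p$ returns to zero at a first time $t_2\le t_1+2\rho^{-1/2}$, where

$$x=y=-\lambda,\qquad\lambda=|y(t_1)|+o(1).$$

The crossing is transversal, since $\dot p=q\lambda+\kappa/4$. Hence $\lambda$ depends continuously on $t_1$.

At points of $(t_1,t_2]$ where $|p|\le\delta$, we have $x\le-1/2$ for large $\rho$, and so $s\ge\kappa^2/16\ge\alpha$. Define $v:=(s-\alpha)/\kappa$ where $|p|>\delta$, and $v:=0$ elsewhere. For each large $\rho$, we then have

$$s-\kappa v\ge\alpha\ \text{ on }[0,t_2],\qquad I:=\int_0^{t_2}v\,dt\ge\alpha/\kappa .$$

Fix such a $\rho$. By the intermediate value theorem, $t_1$ can be chosen to give any $\lambda>1$ close enough to $1$. Uniformly in this choice, $v$ is bounded and $|u|\ge u_0$ for some $u_0>0$. Moreover, $pu<0$ on $(0,t_1)$ and $pu>0$ on $(t_1,t_2)$.

*Step 2: the second coordinate.* Set $\epsilon:=\sqrt{(\lambda-1)/I}$ and $u_2:=-\epsilon v$. With the same $b$, consider

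$$\dot x_2=bp_2,\qquad\dot y_2=-\eta x_2-u_2,\qquad(x_2,y_2)(t_2)=\lambda\,(x_2,y_2)(0).\tag{11}$$

For $\eta=0$, the homogeneous transition matrix has eigenvalues $1$ and $e^{-\int b}\le e^{-T_-}$. Neither equals $\lambda$, so (11) has a unique solution. It satisfies

$$y_2=\frac1\epsilon+\epsilon\int_0^tv,\qquad p_2=O(\epsilon),\qquad x_2=\frac1\epsilon+O(\epsilon).$$

Write $\mathbf x=(x,x_2)$, $\mathbf p=(p,p_2)$ and $\mathbf u=(u,u_2)$. Then

$$S:=\langle\mathbf u,\kappa\mathbf x-\mathbf u\rangle=s-\kappa v+O(\epsilon^2).$$

The trigger $\langle\mathbf p,\mathbf u\rangle$ equals $pu$ where $|p|\le\delta$. Elsewhere it equals $pu+O(\epsilon^2)$, with $|pu|\ge\delta u_0$.

Fix $\lambda$ so close to $1$ that $S>\alpha/2$ and that the trigger has the sign of $pu$ throughout. The solution of (11) is continuous in $\eta$ near $0$, and $u_2$ does not depend on $\eta$. Both properties therefore persist for $\eta\le\eta_0$, with $\eta_0$ small.

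*Step 3: the regressor.* Extend $b$ with period $t_2$. Extend the state and $\mathbf u$ by multiplying by $\lambda\operatorname{diag}(-1,1)$ in each successive period. The state is continuous and grows exponentially. Define

$$\phi:=\frac{\mathbf u}{\sqrt{\mu S}} .$$

This regressor is bounded, piecewise continuous and $2t_2$-periodic. Substitution gives $A=\mathbf u\mathbf u^T/\langle\mathbf u,\mathbf x\rangle$, so $A\mathbf x=\mathbf u$. By Step 2, $b$ obeys the trigger. We have thus constructed a solution of (2). ∎

Integral constraints are known to be exact for time-varying uncertainties that have memory [12]. The regressor acts without memory, and in Theorem 3 the tuner supplies the memory itself.

**Theorem 4.** *Let $N\ge n\ge2$ and $\kappa=\gamma/(\beta\mu)\le1/2$. The point $(\theta^*,\theta^*)$ is UGAS for (1) for every full-rank set of $N$ samples, every bounded piecewise continuous regressor and every $\beta_r>0$ if and only if*

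$$N\le q_\star(\kappa)/\kappa .$$

*Proof.* If $N\kappa\le q_\star$, then $\lambda_{\max}(Q)\le\operatorname{tr}Q<q_\star$, and Theorem 2 applies.

Otherwise, choose $q\in(q_\star,N\kappa)$. Take $\beta_r$ and $\eta$ as in Theorem 3, with $\eta>0$ so small that $Q:=\operatorname{diag}(q,\eta,\dots,\eta)$ has trace below $N\kappa$. It remains to realize $Q$ by $N$ samples.

Write $Q=MM^T$ with $M\in\mathbb R^{n\times N}$. Every real symmetric matrix is orthogonally similar to one with constant diagonal [13]. After multiplying $M$ on the right by an orthogonal matrix, its columns therefore satisfy $|w_k|^2=\operatorname{tr}Q/N<\kappa$. The samples

$$\phi_k:=\frac{w_k}{\sqrt{\mu(\kappa-|w_k|^2)}}$$

give $\frac\gamma\beta P_\mu=\sum_kw_kw_k^T=Q$. ∎

Theorem 4 is a worst-case statement over data and reset gains. A particular data set is safe for all regressors and reset gains if $\lambda_{\max}(Q)\le q_\star$, and it is not if $\lambda_{\max}(Q)>q_0-\kappa$. We do not classify individual data sets between these values, nor do we determine the capacity for one fixed $\beta_r$.

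## V. A soft-reset method without a data limit

The reset in (1) moves $\theta$ toward $\vartheta$. This can increase the loss on the recorded data, which the trigger does not monitor. Consider instead

$$\varphi:=\langle\theta-\vartheta,\ P_\mu(\theta-\theta^*)\rangle .\tag{12}$$

The vector $P_\mu(\theta-\theta^*)$ is the concurrent learning term, which the tuner already computes.

**Theorem 5.** *With the trigger (12), the point $(\theta^*,\theta^*)$ is UGES for (1) for every $N\ge n$ and every $\beta_r>0$, with constants independent of $\beta_r$.*

*Proof.* Let $V:=|y|^2+|p|^2+2x^TQx$, a multiple of the Lyapunov function in [4, Thm. 3]. For any $b\ge1$,

$$
\begin{aligned}
\dot V&=-2x^TQx-2x^TAx-4p^TAx-2b|p|^2+4(b-1)p^TQx\\
&\le-2x^TQx-2(b-\kappa)|p|^2+4(b-1)p^TQx .
\end{aligned}
$$

Under (12), $b>1$ implies $p^TQx\le0$. Hence $\dot V\le-2x^TQx-|p|^2$. ∎

The term $4(b-1)p^TQx$ is the one that the argument sketched in [4, Sec. V] leaves uncontrolled.

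## VI. Numerical results

The numbers in this section are evaluations of the formulas above, not simulations.

We first verify that the capacity at $\kappa=1/2$ is four. At $q=2$, we have $ac_1>0.26$, $a^2/2>0.06$ and $c_2<1.324$. Hence $F\ge L-K$ on $[0,\pi]$, where

$$L(\tau):=1+0.26\tau+0.06\tau^2,\qquad K(\tau):=1.324\sin\tau-\cos\tau .$$

The function $L$ is increasing, $K$ is increasing on $[0,1.8]$, and

$$K(1)<L(0),\quad K(1.5)<1.26<L(1),\quad K(1.8)<1.52<L(1.5),\quad\max K<1.66<L(1.8).$$

Thus $F(2,\cdot)>0$ on $[0,\pi]$. On the other hand, $F(2.5,1.85)<-0.08$. Therefore $2<q_\star(1/2)<2.5$, and the condition in Theorem 4 reads $N\le4$. In particular, when $\beta=2\gamma/\mu$ and $n\ge5$, no sample count compatible with full rank carries the guarantee.

Rounded solutions of (3) are as follows.

| $\beta\mu/\gamma$ | $q_\star$ | capacity |
|---|---|---|
| 2 | 2.32 | 4 |
| 4 | 2.69 | 10 |
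| 10 | 2.90 | 29 |

At $\kappa=0$, $F(q,\nu T)=e^{T/2}(1+y(T))$, where $y$ is the free response of (4) from $x=y=1$. Its minimum changes sign at $q=q_0$. By continuity, the capacity is asymptotic to $q_0\beta\mu/\gamma$ as $\kappa\to0$.

Finally, consider the gains simulated in [4], namely $\beta=1$, $\gamma=0.1$, $\mu=0.2$ and $\beta_r=4$, for which $\kappa=1/2$ and $\rho=9$. Take $n=1$, $N=14$ and $\phi\equiv\phi_k=\sqrt{20}$. Then $m=6$ and

$$T_{\rm off}(6)+T_{\rm on}(2/3)\approx2.153<\ln9\approx2.197,$$

so the tuner diverges by Theorem 1(a).

Divergence is also possible with the three parameters and ten samples used in [4]. Let the magnitude of $\phi$ alternate, so that $m$ takes values $m_1$ and $m_2$ in the two phases of the proof of Theorem 1. The same calculation gives

$$\Gamma^2=\frac{\rho m_1}{m_2}\,e^{-T_{\rm off}(m_1)-T_{\rm on}(m_2/\rho)} .$$

With large, nearly parallel samples, $(m_1,m_2)$ can be made arbitrarily close to $(5.5,5)$. At that point $\ln\Gamma^2\approx2.2925-0.7793-1.5114>0$. These data are extreme, and the example does not conflict with the convergence observed in [4] for one sinusoidal regressor.
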